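# Bayes Limits of Gaussian Unlabeled Compressed Sensing under General Permutation Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a prior on the unknown permutation is worth in unlabeled compressed sensing with multiple measurement vectors (MMV). We take an $N\times R$ i.i.d. Gaussian sensing matrix with $N$ proportional to $R$, a fixed signal-to-noise ratio (SNR), and of the order of $\log N$ signals with centered i.i.d. entries of finite fourth moment. For every prior on the permutation, we compute the mutual information between the permutation and the data up to $o(N\log N)$, as a minimum over partial matchings. When the prior has a limiting cost profile, this minimum becomes a scalar problem. When its optimizer is unique, we identify the recoverable labels and the optimal Hamming distortion. Away from the jumps of the labeled minimum mean-squared error (MMSE), we also obtain the MMSE of the signals: it equals that of a decoder which receives only the recoverable rows, with their labels. The main new tool is a bound of $N^{o(N)}$ on any family of permutations whose pairwise quotients have linearly many nontrivial cycles. The estimators are not computationally efficient.

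## I. Introduction

### A. Background and motivation

Suppose that $M$ signals of length $R$ are measured by the same $N$ sensors, whose identities are then lost. The decoder knows the sensing matrix $A\in\mathbb R^{N\times R}$ and receives
$$Y=UAX+W, \tag{1}$$
where $X\in\mathbb R^{R\times M}$ and $U$ is the matrix of a permutation $\pi$. Row by row, $Y_i=a_{\pi(i)}X+W_i$. Throughout, $N/R\to\delta\in(0,\infty)$, and the four matrices on the right of (1) are independent, with the following known laws:

- The entries of $A$ are i.i.d. $\mathcal N(0,1/R)$.
- The entries of $X$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment, such as a normalized Bernoulli–Gaussian law.
- The entries of $W$ are i.i.d. $\mathcal N(0,\sigma^2)$, and the SNR $\gamma=\sigma^{-2}$ is fixed.
- The permutation $\pi$ has an arbitrary law $\mu=\mu_N$.

Akrout, Mezghani and Bellili [1] formulated the Bayesian problem (1) with uniform $\mu$. They proposed a message passing algorithm, derived a non-rigorous state evolution, and measured performance by the Hamming distortion of $U$ and the squared error of $X$. Many of the algorithms that they survey rely on some other prior: the shuffle moves few rows, or it is block diagonal. Such assumptions serve there to make computation possible. We ask what they are worth statistically. Given $\mu$, which labels can be recovered, and how well can $X$ be estimated?

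### B. Related work

*1) Single measurement vector.* Without noise, $2R$ generic shuffled measurements determine every signal [2]. With noise, recovering the permutation requires an SNR polynomial in $N$ [3]. For $R=o(N)$, the thresholds are $N^4$ for exact and $N^2$ for almost exact recovery [4]. Sparse signals are studied in [5].

*2) Multiple measurement vectors.* Zhang, Slawski and Li [6] showed that constant SNR suffices once $X$ has stable rank of order $\log N$. Their constants are not sharp, and for unknown $X$ this guarantee assumes that $N\ge2R$ and that $O(N/\log N)$ rows are moved. Algorithms for partial and block-diagonal shuffles appear in [7], [8].

For known $X$, (1) is Gaussian database alignment. Under a uniform permutation its threshold is $\log N$ nats per row [9], and an all-or-nothing transition is proved in [10]. The closest sharp result with an unknown map is due to Wang and Hu [11]. They treat uniformly shuffled, weakly correlated databases related by an unknown rotation, and locate the threshold by comparing a relative entropy with $N\log N$. For uniform $\mu$, our formula reduces to a criterion of that type. Their proof uses convexity and a likelihood ratio of mean one, and both ideas reappear below.

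Variational descriptions of the recoverable part of a planted structure are known for subgraphs planted in Erdős–Rényi graphs [12], [13]. There the noise is independent across edges. In (1), all candidate labels are coupled through $A$ and $X$.

### C. Contributions

- For every $\mu$ and $M=O(\log N)$, we find the mutual information to within $o(N\log N)$ (Theorem 1). Known signals are allowed, so the formula also covers Gaussian database alignment with a general prior.
- Suppose that $M/\log N\to\alpha\in(0,\infty)$ and that $\mu$ has a cost profile $s$. We show that the recoverable fraction of labels is the maximizer $t_*$ of $\alpha\phi(t)-s(t)$, provided that it is unique. Here $\phi$ is an explicit function of the labeled problem. The recoverable set depends on $\pi$ alone, up to $o(N)$ labels (Theorem 2).
- Under the same assumptions, the MMSE of $X$ is the labeled MMSE at sampling ratio $\delta t_*$, provided that the latter is continuous there.

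For uniform $\mu$, competing permutations can be counted by cycle type. A general prior gives no control over cycle types, and our likelihood bound is sharp only for competitors that differ from $\pi$ in few cycles. Lemma 1 shows that these are the only competitors one needs to bound.

### Notation

Logarithms are natural. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. The entropies of $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,1+\sigma^2)$ are $h_0$ and $h_1$, and $C=h_1-h_0=\frac12\log(1+\gamma)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and "w.h.p." means with probability tending to one. We set $\kappa=2+\sqrt\delta$, so that $\mathbb P(\|A\|>\kappa)$ is exponentially small in $N$.

A *partial matching* $\tau$ is an injection from a subset $\operatorname{dom}\tau$ of $[N]$ into $[N]$, viewed as a set of pairs. The Hamming distortion of an estimate $\hat\pi$ is $\mathrm{HD}=1-|\hat\pi\cap\pi|/N$.

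### D. Outline

Section II states the results. Section III derives the mutual information, and Section IV the optimal errors. Section V evaluates them for specific priors, and Section VI concludes. Two concentration estimates are proved in the Appendix.

## II. Unlabeled Compressed Sensing as a Variational Problem

### A. Background on the labeled problem

Let $x$ be one signal, and let $B$ have $n$ independent rows distributed as those of $A$. Put $I_n=I(x;Bx+w\mid B)$, and let $E_n$ be the corresponding MMSE per entry. The chain rule gives $0\le I_{n+1}-I_n\le C$.

Let $i_x(r)$ and $\mathrm{mmse}_x(r)$ be the mutual information and MMSE of one entry of $x$ in a Gaussian channel of SNR $r$. Define
$$\mathcal I(u)=\min_{0\le e\le1}\Big\{i_x\Big(\frac{u\gamma}{1+\gamma e}\Big)+\frac u2\Big[\log(1+\gamma e)-\frac{\gamma e}{1+\gamma e}\Big]\Big\},$$
and let $\mathcal E(u)$ be a minimizer, with $\mathcal E(0)=1$. We use three known facts.

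1. If $n/R\to u$, then $I_n/R\to\mathcal I(u)$. This is [15, Thm. 1] for the Gaussian channel. It was proved earlier under an extra condition in [14].
2. The function $\mathcal E$ is nonincreasing and solves $\mathcal E=\mathrm{mmse}_x(u\gamma/(1+\gamma\mathcal E))$. Moreover, $\mathcal I(u)=\frac12\int_0^u\log(1+\gamma\mathcal E(v))\,dv$ [14, (4), (5)]. In particular, $\mathcal E(0+)=1$ and $\mathcal E(u)<1$ for $u>0$.
3. If $n/R\to u$ and $\mathcal E$ is continuous at $u$, then $E_n\to\mathcal E(u)$. This follows from the first two facts, [14, Thm. 2] and the monotonicity of $E_n$.

The gap between the labeled system and channel capacity is measured by
$$\phi(t)=Ct-\frac{\mathcal I(\delta t)}{\delta}=\frac12\int_0^t\log\frac{1+\gamma}{1+\gamma\mathcal E(\delta v)}\,dv. \tag{2}$$
This function is continuous, convex and strictly increasing on $[0,1]$.

### B. From the permutation prior to a cost

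We allow $L\ge0$ additional *pilot* columns in (1). They are generated like the others, but their signals $X^\circ$ are revealed. Thus $X$ and $Y$ have $K=M+L$ columns, and the data are $\mathcal D=\mathcal D_{M,L}=(A,X^\circ,Y)$. Set
$$\Psi(n)=KnC-MI_n,\qquad \ell(\tau)=-\log\mu\{\pi':\pi'\supseteq\tau\},$$
$$G(\pi)=\min_{\tau\subseteq\pi}\big\{\ell(\tau)+\Psi(N)-\Psi(|\tau|)\big\}. \tag{3}$$
Let $T=T_{M,L}(\pi)$ be a minimizer, chosen by any fixed rule. Since $\Psi$ is nondecreasing, $0\le G\le\Psi(N)\le NKC$.

**Theorem 1.** *If $M+L=O(\log N)$, then for every sequence of priors,*
$$I(\pi;\mathcal D)=\mathbb EG(\pi)+o(N\log N),\qquad H(T\mid\mathcal D)=o(N\log N).$$

### C. From the cost to a scalar problem

We say that the priors have *profile* $s$ if $s$ is continuous and, for each $t\in[0,1]$,
$$\frac{\min\{\ell(\tau):\tau\subseteq\pi,\ |\tau|=\lfloor tN\rfloor\}}{N\log N}\to s(t)\quad\text{in probability}.$$
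Thus $s(t)$ is the cost of the cheapest fraction $t$ of the true labels.

Let $M/\log N\to\alpha$ and $L/\log N\to\lambda$. By monotonicity, the convergence to $s$ is uniform in $t$, as is that of $\Psi(\lfloor tN\rfloor)/(N\log N)$. Theorem 1 then gives
$$\frac{I(\pi;\mathcal D)}{N\log N}\to J(\alpha,\lambda)=\min_{0\le t\le1}\big\{s(t)+\alpha[\phi(1)-\phi(t)]+\lambda C(1-t)\big\}. \tag{4}$$
Also, the distance from $|T|/N$ to the set of minimizers in (4) tends to zero in probability.

**Theorem 2.** *Let $L=0$ and $M/\log N\to\alpha\in(0,\infty)$. Suppose that the priors have profile $s$ and that $\alpha\phi-s$ has a unique maximizer $t_*$ on $[0,1]$.*

*(a) Some estimator $\hat T(\mathcal D)$ satisfies $\mathbb E|\hat T\triangle T|=o(N)$, and every estimator $\hat\pi(\mathcal D)$ satisfies $\mathbb E|(\hat\pi\cap\pi)\setminus T|=o(N)$. In particular,*
$$\min_{\hat\pi}\mathbb E\,\mathrm{HD}\to1-t_*.$$

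*(b) If $\mathcal E$ is continuous at $\delta t_*$, then*
$$\mathrm{MMSE}:=\frac1{RM}\,\mathbb E\big\|X-\mathbb E[X\mid\mathcal D]\big\|_F^2\to\mathcal E(\delta t_*).$$

Uniqueness fails for at most countably many $\alpha$. Indeed, two maximizers give two distinct subgradients of the convex function $\alpha\mapsto\max_t\{\alpha\phi(t)-s(t)\}$.

## III. The Mutual Information

This section proves Theorem 1. The upper bound is a maximum entropy argument. For the lower bound, we construct a distribution on permutations from the data and show that it gives enough mass to $\pi$.

### A. Upper bound

The matching $T$ depends only on $\pi$. Given $T$, the rows in $\operatorname{dom}T$ are therefore ordinary labeled measurements, with entropy $|T|Kh_0+MI_{|T|}$ conditionally on $(A,X^\circ)$. Every other entry of $Y$ has variance $1+\sigma^2$. Hence
$$h(Y\mid A,X^\circ,T)\le NKh_1-\mathbb E\Psi(|T|), \tag{5}$$
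with equality if $T$ is replaced by $\pi$. It follows that $I(\pi;\mathcal D\mid T)\le\Psi(N)-\mathbb E\Psi(|T|)$.

The numbers $2^{-N}e^{-\ell(\tau)}$ sum to one over all partial matchings, so $H(T)\le\mathbb E\ell(T)+N\log2$. By the chain rule,
$$I(\pi;\mathcal D)+H(T\mid\mathcal D)\le\mathbb EG+N\log2. \tag{6}$$
Both assertions of Theorem 1 will follow once we show that $I(\pi;\mathcal D)\ge\mathbb EG-o(N\log N)$.

### B. Large families contain a pair with few cycles

Let $c(\pi,\pi')$ be the number of cycles of $\pi^{-1}\pi'$ of length at least two.

**Lemma 1.** *Fix $\epsilon,\eta>0$. For large $N$, every family $\mathcal F$ of at least $N^{\epsilon N}$ permutations of $[N]$ contains distinct $\pi,\pi'$ with $c(\pi,\pi')\le\eta N$.*

*Proof. Step 1: reduction to a spread law.* This step is standard in work on sunflowers and spread approximations [16], [17]. Put $\zeta=\epsilon/2$. Call a random permutation $\pi$ of $[d]$ *spread* if $\mathbb P(\pi\supseteq\tau)\le d^{-\zeta|\tau|}$ for all $\tau$. The inverse of a spread permutation is spread.

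Let $\tau_0$ be maximal under inclusion among the partial matchings contained in at least $N^{-\zeta|\tau_0|}|\mathcal F|$ members of $\mathcal F$. There are at least $N^{\zeta N}$ such members, so $d=N-|\tau_0|\ge\zeta N$. Choose one uniformly, delete $\tau_0$, and relabel the remaining domain and range by $[d]$. By maximality, the result is spread. Relabeling preserves the cycle types of quotients. It therefore suffices to show that, for i.i.d. spread $\pi,\rho$, the expected number of cycles of $\rho^{-1}\pi$, fixed points included, is $o(d)$.

*Step 2: alternating paths are unpredictable.* Let $v$ be uniform on $[d]$ and independent of $\pi,\rho$. Define
$$w_k(\pi,\rho)=\pi(\rho^{-1}\pi)^k,\qquad \beta_k(d)=\sup\mathbb P\big(w_k(\pi,\rho)(v)=f(\rho,v)\big),$$
where the supremum is over spread laws and functions $f$. We prove by induction that $\beta_k(d)\to0$ for each fixed $k$. Clearly $\beta_0(d)\le d^{-\zeta}$.

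Let $k\ge1$, and fix a law and a function $f$ with success probability $\beta$. All error terms below are uniform in these choices. Fix $\theta\in(0,1)$ and an integer $m$ with $(1-\theta^k)^m\le\frac12$. Take independent copies $\rho_1,\dots,\rho_m$ of $\rho$, and set
$$v_{b,j}=(\rho_b^{-1}\pi)^j(v),\qquad V_b=\{v_{b,1},\dots,v_{b,k}\}.$$
For $1\le j\le k$ we have $v_{b,j}=w_{j-1}(\rho_b^{-1},\pi^{-1})(\pi(v))$. The point $\pi(v)$ is uniform and independent of all the permutations. If $b'\ne b$, then, given $\rho_{b'}$, the point $v_{b',j'}$ is a function of $(\pi^{-1},\pi(v))$. Thus $\mathbb P(v_{b,j}=v_{b',j'})\le\beta_{j-1}(d)$. By induction, $V_1,\dots,V_m$ are pairwise disjoint w.h.p.

Let $S$ contain each point of $[d]$ independently with probability $\theta$, independently of everything else. Call $b$ a *hit* if $w_k(\pi,\rho_b)(v)=f(\rho_b,v)$. Call $v$ *exposed* if some hit $b$ has $V_b\subseteq S$. Given $(\pi,v)$, hits occur independently with a common probability $p$, and $\mathbb Ep=\beta$. Disjointness and then convexity in $p$ give
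$$\mathbb P(v\text{ is not exposed})\le\mathbb E(1-\theta^kp)^m+o(1)\le1-\beta/2+o(1). \tag{7}$$

If $v$ is exposed through $b$, the path can be followed backwards using only $\tau=\pi|_S$:
$$\pi(v)=(\rho_b\circ\tau^{-1})^k\big(f(\rho_b,v)\big). \tag{8}$$
Condition on $\rho_1,\dots,\rho_m$ and on $S$, and assume that $|S|\le2\theta d$, which holds w.h.p. There are at most $d^{2\theta d}$ possibilities for $\tau$. For each, (8) proposes at most $md$ pairs, and these have at most $2^{md}$ subsets. If at least $3\theta d/\zeta$ points are exposed, then $\pi$ contains such a subset of at least that size. By spreadness, this has probability at most
$$d^{2\theta d}\,2^{md}\,d^{-3\theta d}=o(1).$$
Comparing with (7) gives $\beta/2\le3\theta/\zeta+o(1)$. Since $\theta$ is arbitrary, $\beta_k(d)\to0$.

*Step 3: counting cycles.* The choice $f(\rho,v)=\rho(v)$ shows that $(\rho^{-1}\pi)^{k+1}$ has $o(d)$ fixed points in expectation. For every fixed $k_0$, the expected number of cycles is therefore at most $d/k_0+o(d)$. ∎

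### C. The likelihood of a competitor

Let $g$ be the density of $\mathcal N(0,\sigma^2\mathbf I_K)$. Let $q$ be the density of $\mathcal N(0,\sigma^2\mathbf I_K+X^\top X/R)$, which is the law of $Y_i$ given $X$. Define
$$\Lambda(\tau)=\log\mathbb E_{X'}\prod_{(i,j)\in\tau}g(Y_i-a_jX'),$$
where $X'$ has the true pilot columns and fresh copies of the other columns. The score $\Lambda$ is a function of the data. The following lemma is proved in the Appendix.

**Lemma 2.** *Fix $\epsilon>0$. Conditionally on $\pi$, and uniformly in its value, the following event $\mathcal G$ holds w.h.p.:*
$$\max_{\tau\subseteq\pi}\big|\Lambda(\tau)-\Psi(|\tau|)+|\tau|Kh_1\big|\le\epsilon N\log N,\qquad \sum_{i=1}^N|\log q(Y_i)+Kh_1|\le\epsilon N\log N.$$

Let $\mathcal S$ be the set of $\pi'$ in the support of $\mu$ with
$$\Lambda(\pi')\ge\Psi(N)-NKh_1-\epsilon N\log N.$$
On $\mathcal G$, we have $\pi\in\mathcal S$. Fix $\eta>0$ such that $\eta K(C+\frac12)\le\epsilon\log N$ for all large $N$.

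**Lemma 3.** *If $c(\pi,\pi')\le\eta N$, then*
$$\mathbb P(\mathcal G,\ \pi'\in\mathcal S\mid\pi)\le N^{4\epsilon N}e^{\Psi(|\pi\cap\pi'|)-\Psi(N)}.$$

*Proof.* Relabel the rows of $A$ so that $\pi$ is the identity. Put $\tau_0=\pi\cap\pi'$ and $c=c(\pi,\pi')$. Obtain $\tau_1$ from $\pi'$ by deleting one pair from each nontrivial cycle, and set
$$Z=e^{\Lambda(\tau_1)-\Lambda(\tau_0)}\prod_{(i,j)\in\tau_1\setminus\tau_0}q(Y_i)^{-1}.$$
We claim that $\mathbb EZ=1$. Condition on $X$ and on the pairs $(a_i,Y_i)$ with $i\in\operatorname{dom}\tau_0$. Then $Z$ is the average of
$$\prod_{(i,j)\in\tau_1\setminus\tau_0}\frac{g(Y_i-a_jX')}{q(Y_i)} \tag{9}$$
under a law of $X'$ that is determined by the conditioning. The remaining pairs $(a_i,Y_i)$ are independent, and $Y_i$ has density $q$.

Fix $X'$. Each cut cycle is a path $i_1\to i_2\to\dots\to i_k$, and $a_{i_1}$ does not occur in (9). Integrating over $(a_{i_1},Y_{i_1})$ thus replaces the first factor by $\int g(y-a_{i_2}X')\,dy=1$. After that, $a_{i_2}$ no longer occurs. Continuing along each path proves the claim.

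Since $g\le e^{K(1/2-h_0)}$, we have $\Lambda(\tau_1)\ge\Lambda(\pi')-cK(\frac12-h_0)$. The product in $Z$ has $N-|\tau_0|-c$ factors. On $\mathcal G\cap\{\pi'\in\mathcal S\}$, it follows that
$$\log Z\ge\Psi(N)-\Psi(|\tau_0|)-cK(C+\tfrac12)-3\epsilon N\log N.$$
Markov's inequality completes the proof. ∎

### D. Lower bound

For any permutation $\pi'$, define
$$\omega(\pi')=\mu\{\pi''\in\mathcal S:c(\pi',\pi'')\le\eta N\}.$$
Group the competitors of $\pi$ by their intersection $\tau$ with $\pi$. Each group has prior mass at most $e^{-\ell(\tau)}$, so Lemma 3 gives
$$\mathbb E[\omega(\pi)\mathbf 1_{\mathcal G}\mid\pi]\le N^{4\epsilon N}\sum_{\tau\subseteq\pi}e^{-\ell(\tau)+\Psi(|\tau|)-\Psi(N)}\le2^NN^{4\epsilon N}e^{-G(\pi)}.$$
Hence, w.h.p.,
$$\pi\in\mathcal S\quad\text{and}\quad\omega(\pi)\le N^{5\epsilon N}e^{-G(\pi)}. \tag{10}$$

Join distinct members $\pi',\pi''$ of $\mathcal S$ when $c(\pi',\pi'')\le\eta N$. By Lemma 1, independent sets in this graph have size at most $N^{\epsilon N}$. We use a weighted form of the Caro–Wei argument [18]. Give each vertex $\pi'$ an independent exponential clock of rate $\mu(\pi')$. The vertices that ring before all their neighbors form an independent set, and $\pi'$ belongs to it with probability $\mu(\pi')/\omega(\pi')$. Therefore
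$$\tilde\mu(\pi')=N^{-\epsilon N}\frac{\mu(\pi')}{\omega(\pi')}\quad(\pi'\in\mathcal S),$$
extended by zero outside $\mathcal S$, has total mass at most one. It is determined by $\mathcal D$. Nonnegativity of relative entropy now gives
$$I(\pi;\mathcal D)\ge\mathbb E\log\frac{\tilde\mu(\pi)+\mu(\pi)}{2\mu(\pi)}.$$
The logarithm is always at least $-\log2$. On (10), it is at least $G(\pi)-6\epsilon N\log N-\log2$. Since $0\le G=O(N\log N)$ and $\epsilon$ is arbitrary, $I(\pi;\mathcal D)\ge\mathbb EG-o(N\log N)$. Together with (6), this proves Theorem 1. ∎

## IV. The Bayes-Optimal Errors

We now work under the assumptions of Theorem 2. Thus $\mathcal D=\mathcal D_{M,0}$, and $|T|/N\to t_*$ in probability.

### A. The entropy of one more column

Both converses follow from one estimate, which is the reason for introducing pilots.

**Lemma 4.** *Let $T'$ be a discrete function of $(\pi,\mathcal D)$ with $H(T'\mid\mathcal D)=o(N\log N)$. For a fresh column $y=UAx+w$,*
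$$h(y\mid x,\mathcal D,T')\ge Nh_0+NC(1-t_*)-o(N).$$

*Proof.* Add $L=\lceil\lambda\log N\rceil$ pilots, with measurements $Y^\circ$, where $\lambda>0$. Subadditivity over these columns gives
$$\begin{aligned}I(\pi;\mathcal D_{M,L})-I(\pi;\mathcal D)&=h(Y^\circ\mid X^\circ,\mathcal D)-NLh_0\\&\le H(T'\mid\mathcal D)+L\big[h(y\mid x,\mathcal D,T')-Nh_0\big].\end{aligned}$$
Divided by $N\log N$, the left side tends to $J(\alpha,\lambda)-J(\alpha,0)$. This is at least $\lambda C(1-t_\lambda)$, where $t_\lambda$ is any minimizer in (4). By compactness and uniqueness, $t_\lambda\to t_*$ as $\lambda\downarrow0$. ∎

### B. Converse bounds

*1) Labels.* Given $\hat\pi$, put $T'=T\cup(\hat\pi\cap\pi)$. Then $H(T'\mid\mathcal D)\le H(T\mid\mathcal D)+N\log2$, so Lemma 4 applies.

Condition on $(\mathcal D,T')$. For $i\in\operatorname{dom}T'$, the entropy of $y_i$ given $x$ is $h_0$. Every other $y_i$ has second moment at most $\sigma^2+\max_j\|a_j\|^2$, and this maximum tends to one in $L^1$. Thus
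$$h(y\mid x,\mathcal D,T')\le Nh_0+C(N-\mathbb E|T'|)+o(N).$$
Lemma 4 yields $\mathbb E|T'|\le t_*N+o(N)$. Since $\mathbb E|T|=t_*N+o(N)$, we obtain
$$\mathbb E|(\hat\pi\cap\pi)\setminus T|=o(N). \tag{11}$$

*2) Signals.* Let $(x,y)$ be the last column. Put $T'=T_{M-1,0}$ and $\mathcal C=(\mathcal D_{M-1,0},T')$, and note that $\mathcal C$ is independent of $x$. The argument for (5), applied to one column, gives
$$h(y\mid\mathcal C)\le Nh_0+\mathbb E\big[(N-|T'|)C+I_{|T'|}\big].$$
Subtracting the bound of Lemma 4, used with $M-1$ columns, we find
$$I(x;y\mid\mathcal C)\le R\,\mathcal I(\delta t_*)+o(N). \tag{12}$$

Add $k=\lceil\epsilon R\rceil$ independent labeled measurements $z=Bx+w'$. Keeping only $z$ and the rows labeled by $T'$ shows that
$$I(x;y,z\mid\mathcal C,B)\ge\mathbb EI_{|T'|+k}=R\,\mathcal I(\delta t_*+\epsilon)+o(N). \tag{13}$$
The columns are exchangeable, so each entry of $z-B\,\mathbb E[x\mid\mathcal D]$ has second moment $\sigma^2+\mathrm{MMSE}$. Hence
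$$I(x;z\mid y,\mathcal C,B)\le\tfrac k2\log(1+\gamma\,\mathrm{MMSE}).$$
Combining this with (12) and (13) gives
$$\tfrac12\log(1+\gamma\liminf\mathrm{MMSE})\ge\frac{\mathcal I(\delta t_*+\epsilon)-\mathcal I(\delta t_*)}{\epsilon}.$$
Letting $\epsilon\downarrow0$ proves that $\liminf\mathrm{MMSE}\ge\mathcal E(\delta t_*+)$.

If $t_*=0$, the estimates $\hat T=\emptyset$ and $\hat X=0$ finish the proof. Assume from now on that $t_*>0$.

### C. Recovering the labels

We use most of the columns to form a short list, and the rest to choose from it. Fix $0<t'<t_*$ and let $n=\lfloor t'N\rfloor$. Choose $0<\alpha'<\alpha$ so close to $\alpha$ that all maximizers of $\alpha'\phi-s$ exceed $t'$. Put $M'=\lfloor\alpha'\log N\rfloor$ and $T'=T_{M',0}$. Then $|T'|\ge n$ w.h.p.

By Theorem 1, $H(T'\mid\mathcal D_{M',0})\le\epsilon_N^2N\log N$ for some positive $\epsilon_N\to0$. By Markov's inequality, the true value of $T'$ has posterior probability at least $N^{-\epsilon_NN}$ w.h.p. Let $\mathcal L$ consist of all $n$-element subsets of partial matchings with at least this posterior probability. Then $|\mathcal L|\le2^NN^{\epsilon_NN}$, and w.h.p. some member of $\mathcal L$ is contained in $\pi$.

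Let $Y''$ contain the other $M''=M-M'$ columns, and let $P_\tau$ be the zero-one matrix of $\tau$. We select the member of $\mathcal L$ that maximizes
$$V(\tau)=\|A^\top P_\tau^\top Y''\|_F.$$
The matrix $Q=P_\tau^\top U$ is a partial permutation matrix with $n$ ones and trace $|\tau\cap\pi|$. Given $(\pi,\mathcal D_{M',0})$, the second moment of $V(\tau)$ is
$$M''\big(\|A^\top QA\|_F^2+\sigma^2\|P_\tau A\|_F^2\big). \tag{14}$$

The row norms of $A$ tend to one uniformly, so $\|P_\tau A\|_F^2=n+o(N)$ for all $\tau$, w.h.p. For a fixed $Q$, Gaussian moment identities give
$$\mathbb E\|A^\top QA\|_F^2=n+\frac{(\operatorname{tr}Q)^2+\operatorname{tr}(Q^2)}R,$$
and $\operatorname{tr}(Q^2)/R=O(1)$.

To control all $Q$ at once, let $\bar A$ be the Frobenius projection of $A$ onto $\{\|\cdot\|\le\kappa\}$. Replacing $A$ by $\bar A$ changes this expectation by $o(1)$, since they differ with exponentially small probability. The map $A\mapsto\|\bar A^\top Q\bar A\|_F$ is $2\kappa$-Lipschitz. By Gaussian concentration, it has variance $O(1/R)$ and deviates from its mean by $\epsilon\sqrt N$ with probability at most $2e^{-\epsilon^2NR/(8\kappa^2)}$. There are at most $(N+1)^N$ matrices $Q$. Hence, w.h.p. and uniformly in $Q$,
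$$\|A^\top QA\|_F^2=n+(\operatorname{tr}Q)^2/R+o(N).$$

When $\|A\|\le\kappa$, each $V(\tau)$ is an $O(1)$-Lipschitz function of the signals and noise in $Y''$. Apply Lemma 5 of the Appendix conditionally on $(\pi,\mathcal D_{M',0})$. Since $M''$ is of order $\log N$, (14) gives, w.h.p. and uniformly on $\mathcal L$,
$$V(\tau)^2/M''=(1+\sigma^2)n+|\tau\cap\pi|^2/R+o(N).$$
The selected matching therefore has $n-o(N)$ correct pairs w.h.p.

Letting $t'\uparrow t_*$ slowly, we obtain $\hat T$ of deterministic size $t_*N+o(N)$ with $\mathbb E|\hat T\setminus\pi|=o(N)$. Complete $\hat T$ to a permutation and apply (11). This gives $\mathbb E|\hat T\setminus T|=o(N)$. As the sizes of $\hat T$ and $T$ agree up to $o(N)$ in mean, part (a) follows.

### D. Recovering the signals

The labeled posterior mean might be sensitive to the $o(N)$ wrong pairs of $\hat T$. We avoid this issue by validation.

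Fix $0<t_1<t_2<t_*$ with $\mathcal E$ continuous at $\delta t_1$. Put $n_1=\lfloor t_1N\rfloor$ and $n_2=\lfloor(t_2-t_1)N\rfloor$. For a partial matching $\tau$ with at least $n_1+n_2$ pairs, let $\tau_1$ be its first $n_1$ pairs and $\tau_2$ its next $n_2$ pairs. Compute the labeled posterior mean of $X$ from $\tau_1$ as though those pairs were correct. Let $X_\tau$ be its Frobenius projection onto $\{\|\cdot\|\le2\sqrt R\}$, and set
$$e(\tau)=\frac{\|X-X_\tau\|_F^2}{RM},\qquad r(\tau)=\frac1{n_2M}\sum_{(i,j)\in\tau_2}\|Y_i-a_jX_\tau\|^2.$$

Choose $\theta_N\to0$ such that $|\hat T\triangle T|\le\theta_NN$ w.h.p. Our estimate is $X_{\tilde\tau}$, where $\tilde\tau$ minimizes $r(\tau)$ subject to $|\tau\triangle\hat T|\le\theta_NN$. W.h.p., $T$ is feasible and $\tilde\tau$ belongs to
$$\mathcal B=\{\tau:|\tau|\ge n_1+n_2,\ |\tau\triangle T|\le2\theta_NN\}.$$
This family depends only on $\pi$ and has $N^{o(N)}$ members. By (16) in the Appendix, we also have $\|X\|\le2\sqrt R$ w.h.p. Condition on $\pi$ and on such an $X$.

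For $\tau\in\mathcal B$, at least $n_2-2\theta_NN$ pairs of $\tau_2$ belong to $\pi$. For each such pair $(i,j)$, neither $a_j$ nor $W_i$ enters $X_\tau$. Given $X_\tau$, the corresponding residuals are thus independent centered Gaussian vectors with covariance
$$\sigma^2\mathbf I_M+(X-X_\tau)^\top(X-X_\tau)/R.$$
This matrix has trace $M(\sigma^2+e(\tau))$ and norm at most $\sigma^2+16$. By Bernstein's inequality, the contribution of these pairs to $r(\tau)$ deviates from its mean by $\epsilon$ with probability at most $2e^{-c_\epsilon NM}$, where $c_\epsilon>0$. The other pairs contribute a nonnegative amount.

A union bound shows that, w.h.p., $r(\tau)\ge\sigma^2+e(\tau)-o(1)$ throughout $\mathcal B$, while $r(T)\le\sigma^2+e(T)+o(1)$. Hence $e(\tilde\tau)\le e(T)+o(1)$ w.h.p.

The pairs of $T$ are correct and are chosen independently of $(A,X,W)$. Before projection, their estimate therefore has mean error $E_{n_1}$, and projection cannot increase the error when $\|X\|\le2\sqrt R$. Finally, $e(\tau)\le8+2\|X\|_F^2/(RM)$, and this bound is uniformly integrable. We conclude that
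$$\limsup\mathrm{MMSE}\le\lim E_{n_1}=\mathcal E(\delta t_1).$$
Letting $t_1\uparrow t_*$ completes the proof of Theorem 2. ∎

## V. Application to Specific Priors

For any prior with profile $s$, Theorem 2 places the threshold for vanishing Hamming distortion at
$$\alpha_c=\sup_{t<1}\frac{s(1)-s(t)}{\phi(1)-\phi(t)}. \tag{15}$$
Above it, the unique maximizer is $t_*=1$. Below it, $1$ is not a maximizer and the distortion stays bounded away from zero. At an exceptional $\alpha<\alpha_c$, this follows by adding columns to reach a nonexceptional value that is still below $\alpha_c$.

### A. Block-diagonal shuffles

Partition the rows into known blocks, and shuffle each block uniformly and independently. Specifying $k$ labels in a block of size $p$ costs $\log(p!/(p-k)!)$, which lies between $k\log p-k$ and $k\log p$. Let $p_i$ be the size of the block containing row $i$. If the empirical law of $\log p_i/\log N$ converges, with limiting quantile function $b$, then
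$$s(t)=\int_0^tb(v)\,dv.$$

*1) Equal blocks.* For the $p$-local model with $p=N^{\beta+o(1)}$ and $0<\beta\le1$, we have $s(t)=\beta t$. By convexity, $t_*$ jumps from $0$ to $1$ at $\alpha_c=\beta/\phi(1)$. The MMSE jumps from $1$ to $\mathcal E(\delta)$ if $\mathcal E$ is continuous at $\delta$. The uniform prior of [1] is the case $p=N$.

*2) Unequal blocks.* The transition can also be continuous, with a prescribed shape. Let $\psi:[0,1]\to[0,1/C]$ be continuous and strictly increasing. Then $b=\psi\phi'$ is nondecreasing and at most one. It is realized by consecutive blocks, where the block starting at row $i$ has size $\lceil N^{b(i/N)}/\log N\rceil$ and the last block is truncated. Since $(\alpha\phi-s)'=(\alpha-\psi)\phi'$ almost everywhere, the optimal distortion tends to $1-\psi^{-1}(\alpha)$ for $\psi(0)<\alpha<\psi(1)$.

### B. Partial shuffles

Let a uniformly random, unknown set of $\lfloor\beta N\rfloor$ rows be shuffled uniformly, where $0<\beta<1$. Suppose that $\tau\subseteq\pi$ has $k$ pairs that are not fixed points. Its prior probability is at most $(e/\lfloor\beta N\rfloor)^k$. Conditioning on the true set, in which $\pi$ fixes $o(N)$ rows w.h.p., gives the lower bound $2^{-N}N^{-k-o(N)}$. Hence $s(t)=(t-1+\beta)_+$, and $t_*$ jumps from $1-\beta$ to $1$ at
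$$\alpha_c=\frac{\beta}{\phi(1)-\phi(1-\beta)}\ge\frac1C.$$
This prior has the same leading entropy, $\beta N\log N$, as the $N^\beta$-local prior. As $\beta\downarrow0$, the local threshold tends to zero while this one stays at least $1/C$. The entropy of the shuffle therefore does not determine how many measurement vectors it costs.

### C. The signal prior and the number of signals

Gaussian signals have the largest labeled MMSE, so by (2) and (15) they have the largest threshold for every profile. For these signals, $\mathcal E(u)\ge1-u$. If $\delta\le1$, then (2) gives $\phi(1)\le\frac12$, so $\alpha_c\ge2s(1)$ at every SNR.

Finally, suppose that $M/\log N\to\infty$, as in the proportional scaling of [1]. Reshuffling $Y$ uniformly reduces any prior to the uniform one. Apply Theorem 2 to groups of $\lceil2\log N/\phi(1)\rceil$ columns, and estimate the $o(M)$ leftover columns by zero. The distortion then vanishes, and the MMSE tends to the labeled value $\mathcal E(\delta)$ whenever $\mathcal E$ is continuous at $\delta$. In that scaling, shuffling creates no information-theoretic threshold at any fixed SNR.

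## VI. Conclusion

For Gaussian sensing at fixed SNR with logarithmically many signals, a prior on the shuffle enters the leading-order mutual information through the costs of the partial matchings inside the true permutation. Under the assumptions of Theorem 2, the optimizing partial matching is the recoverable set, and the other rows do not improve the signal MMSE. Exact recovery, vanishing SNR and non-Gaussian sensing matrices are not covered. It also remains open for which priors these limits can be attained in polynomial time.

## Appendix: Concentration Estimates

**Lemma 5.** *Let $\xi$ have $O(N\log N)$ independent entries with uniformly bounded fourth moments. Let $\mathcal H$ be a family of $N^{o(N)}$ nonnegative 1-Lipschitz functions. Then*
$$\max_{f\in\mathcal H}\big|f(\xi)-(\mathbb Ef(\xi)^2)^{1/2}\big|=o\big(\sqrt{N\log N}\big)\quad\text{in }L^2.$$
*The bound depends on $\mathcal H$ only through its size.*

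*Proof.* Pad $\xi$ with zeros so that its length $n$ is of order $N\log N$. Choose $b\to\infty$ so slowly that $b^2|\mathcal H|e^{-n/(2b^8)}\to0$. Let $\bar\xi$ be $\xi$ clipped to $[-b,b]^n$. Then $\mathbb E\|\xi-\bar\xi\|^2=O(n/b^2)$.

Under a product measure, the Hamming distance to a set of probability at least $\frac12$ exceeds $t$ with probability at most $2e^{-t^2/(2n)}$ [19]. Let $m_f$ be a median of $f(\bar\xi)$. Apply this bound with $t=n/b^4$ to the subsets $\{f\le m_f\}$ and $\{f\ge m_f\}$ of the cube. It gives
$$\mathbb P\big(|f(\bar\xi)-m_f|>2\sqrt n/b\big)\le4e^{-n/(2b^8)}.$$
Moreover, $|f(\bar\xi)-m_f|\le2b\sqrt n$ always. A union bound shows that $\max_f|f(\xi)-m_f|=o(\sqrt n)$ in $L^2$. The triangle inequality in $L^2$ lets us replace $m_f$ by $(\mathbb Ef(\xi)^2)^{1/2}$. ∎

*Proof of Lemma 2.* Relabel so that $\pi$ is the identity, and identify $\tau\subseteq\pi$ with its domain $F$. The fourth moment assumption gives
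$$\mathbb E\|X^\top X/R-\mathbf I_K\|_F^2=O(K^2/R). \tag{16}$$
Consequently, $-\log q(Y_i)=Kh_1+\frac12(\chi_i-K)+o(1)$ in probability. Here $\chi_i$ is chi-squared with $K$ degrees of freedom, and the error is a log-determinant common to all $i$. Since $\mathbb E|\chi_i-K|\le\sqrt{2K}$, the second inequality of the lemma follows. The same chi-squared estimate shows that the pilots contribute $-|F|Lh_0+o(N\log N)$ to $\Lambda$, uniformly in $F$, w.h.p.

Now restrict all matrices to the $M$ unknown columns. Their contribution is $\Lambda_F=|F|M(\frac12-h_0)-\frac\gamma2u_F^2$, where the Gibbs variational principle gives
$$u_F^2=\inf_\nu\Big\{\mathbb E_{X'\sim\nu}\|Y_F-A_FX'\|_F^2+2\sigma^2D(\nu\,\|\,P_X)\Big\}.$$
Here $D$ is relative entropy, $P_X$ is the prior of $X$, and $Y_F,A_F$ consist of the rows in $F$. Thus $u_F$ is an infimum of nonnegative 1-Lipschitz functions of $Y$. When $\|A\|\le\kappa$, it is $O(1)$-Lipschitz in $(X,W)$.

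For a deterministic matrix $B$, write $\iota(B)=I(x;Bx+w)$. Then
$$\mathbb E[\Lambda_F\mid A]=-M\big(|F|h_0+\iota(A_F)\big).$$
On $\|A\|\le\kappa$ we have $\iota(A_F)=O(N)$, and so $\mathbb E[u_F^2\mid A]=O(N\log N)$. Apply Lemma 5 to the $2^N$ functions $u_F$, conditionally on $A$. It yields $\Lambda_F=\mathbb E[\Lambda_F\mid A]+o(N\log N)$ uniformly in $F$, w.h.p.

It remains to replace $\iota(A_F)$ by its mean $I_{|F|}$. As in [14, Lemma 10], we use the identity $\nabla\iota(B)=\gamma B\Sigma_B$, where $\Sigma_B=\mathbb E\operatorname{Cov}(x\mid Bx+w)$ [20]. We have $\Sigma_B\preceq\mathbf I_R$. If $B$ has at most $N$ rows, estimating $Bx$ by the observation itself gives $\operatorname{tr}(B\Sigma_BB^\top)\le N\sigma^2$. Hence $\|\nabla\iota(B)\|_F^2\le\gamma N$, and Gaussian concentration yields
$$\mathbb P\Big(\max_F|\iota(A_F)-I_{|F|}|>N^{3/4}\Big)\le2^{N+1}e^{-R\sqrt N/(2\gamma)}\to0.$$
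Adding the two contributions, we obtain $\Lambda(\tau)=-|\tau|Kh_0-MI_{|\tau|}+o(N\log N)$ uniformly, w.h.p. The main term equals $\Psi(|\tau|)-|\tau|Kh_1$, as required. ∎

## References

[1] M. Akrout, A. Mezghani, and F. Bellili, "Unlabeled compressed sensing from multiple measurement vectors," arXiv:2406.08290, 2024.

[2] J. Unnikrishnan, S. Haghighatshoar, and M. Vetterli, "Unlabeled sensing with random linear measurements," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[3] A. Pananjady, M. J. Wainwright, and T. A. Courtade, "Linear regression with shuffled data: Statistical and computational limits of permutation recovery," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[4] L. Lufkin, Y. Wu, and J. Xu, "Sharp information-theoretic thresholds for shuffled linear regression," arXiv:2402.09693, 2024.

[5] H. Zhang and P. Li, "Sparse recovery with shuffled labels: Statistical limits and practical estimators," arXiv:2303.11233, 2023.

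[6] H. Zhang, M. Slawski, and P. Li, "The benefits of diversity: Permutation recovery in unlabeled sensing from multiple measurement vectors," arXiv:1909.02496, 2019.

[7] M. Slawski, E. Ben-David, and P. Li, "Two-stage approach to multivariate linear regression with sparsely mismatched data," *J. Mach. Learn. Res.*, vol. 21, 2020.

[8] A. A. Abbasi, A. Tasissa, and S. Aeron, "R-local unlabeled sensing: A novel graph matching approach for multiview unlabeled sensing under local permutations," *IEEE Open J. Signal Process.*, vol. 2, 2021.

[9] O. E. Dai, D. Cullina, and N. Kiyavash, "Database alignment with Gaussian features," in *Proc. AISTATS*, 2019.

[10] T. L. H. Wee, K. Y. Yang, Z. Fan, and C. Mao, "Geometric planted matchings in high dimensions: The power of multiple views," arXiv:2607.09026, 2026.

[11] R. Wang and J. Hu, "Matching Gaussian databases with unknown geometry: From database alignment to graph alignment," arXiv:2612.35029, 2026.

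[12] E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun, and I. Zadik, "Sharp thresholds in inference of planted subgraphs," in *Proc. COLT*, 2023.

[13] D. Lee, F. Pernice, A. Rajaraman, and I. Zadik, "The fundamental limits of recovering planted subgraphs," in *Proc. COLT*, 2025.

[14] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524, 2016.

[15] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci. USA*, vol. 116, 2019.

[16] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, 2021.

[17] A. Kupavskii and D. Zakharov, "Spread approximations for forbidden intersections problems," *Adv. Math.*, vol. 445, 2024.

[18] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

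[19] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989.

[20] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.
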